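\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\maxdeg}{\textsc{MaxDeg}}
\newcommand{\minsr}{\textsc{MinSR}}
\newcommand{\pvacc}{\textsc{PrivVacc}}

\title{Near-Optimal Vaccination on Networks\\ with Node-Level Joint Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vaccination strategies that reduce the maximum degree or the spectral radius of a contact network are computed from sensitive data. The known private algorithms protect one contact at a time. We protect a person's entire contact list, in the sense of joint differential privacy: rewiring all of one person's contacts barely changes the distribution of the decisions about everyone else. Let $\OPT$ be the fewest vaccinations that leave maximum degree at most $D$ and spectral radius at most $\tau$. For every fixed $\eta>0$, we give a polynomial-time $(\epsilon,\delta)$-jointly private algorithm, run by a trusted curator, that vaccinates at most $(2+\eta)\OPT+1/n$ of the $n$ nodes in expectation. With high probability it leaves maximum degree at most $D+R$ and spectral radius at most $\sqrt{\tau^2+(D+R)R}$, where $R=O(\log^5 n\,\log^2(2/\delta)/\epsilon^2)$. The input graph is arbitrary, and the complete list of vaccinated nodes is also edge-private. Improving the factor $2$ would improve it for Vertex Cover. For constant approximation ratios and small $\delta$, we show that the factor $1/\epsilon^2$ in the degree bound and a term linear in $D$ in the spectral bound are both necessary.
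\end{abstract}

\section{Introduction}

When vaccines are scarce, a health agency must decide who receives them. In network models of an epidemic, vaccinating a set $S$ of people deletes $S$ from the contact graph $G$, and the agency wants a small $S$ for which $G-S$ does not sustain an outbreak. Two standard targets are the maximum degree $\Delta(G-S)$ (the \maxdeg{} problem) and the spectral radius $\rho(G-S)$ (the \minsr{} problem)~\cite{saha}. For example, an SIS epidemic dies out quickly when the spectral radius is below the ratio of the recovery rate to the infection rate~\cite{gmt}.

Such strategies need people to disclose whom they meet. Nguyen, Srinivasan, Valieva, Vullikanti and Wu~\cite{source} began the study of both problems under edge differential privacy (DP). For \maxdeg{} with target $D$, their explicit solution uses $O(\log n\log(1/\delta)/\epsilon)$ times the optimal number of vaccines and exceeds $D$ by an additive term of the same order. For \minsr{} they control upper bounds on $\rho$, and either the privacy loss or the approximation ratio grows with the maximum degree of the input.

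Edge DP hides a single contact. It gives a person with $d$ contacts only the parameter $d\epsilon$, so it need not hide that this person attends a clinic or a large gathering. Node DP would hide this, but it is set aside in~\cite{source} because the output is a set of nodes. Indeed, whether $u$ is vaccinated has to depend on the contacts of $u$. We show that \emph{this one bit is essentially the only obstacle}. Our algorithm makes $S\setminus\{u\}$ differentially private with respect to all the contacts of $u$, for every $u$. This is joint differential privacy~\cite{kpru} at the level of nodes, and we call it node-JDP. Below, $\eta>0$ is fixed and $R=O(\log^5n\,\log^2(2/\delta)/\epsilon^2)$.

\medskip\noindent
\textbf{1. Minimizing the maximum degree with node-JDP.}
On every graph, Algorithm~\ref{alg:main} vaccinates at most $(2+\eta)\OPT+1/n$ nodes in expectation and leaves maximum degree at most $D+R$ with high probability (Theorem~\ref{thm:main}, Corollary~\ref{cor:deg}). The error $R$ depends neither on $D$ nor on the degrees of the input, although one person can change all $n$ degrees. The set $S$ is also an explicit edge-DP solution. Thus the approximation ratio of~\cite{source} falls to $2+\eta$ in its own model, at the price of a larger additive error.

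\medskip\noindent
\textbf{2. Minimizing the spectral radius with node-JDP.}
The same algorithm competes, with the same ratio, against the smallest set that achieves both $\rho\le\tau$ and $\Delta\le D$. With high probability it achieves $\rho(G-S)^2\le\tau^2+(D+R)R$. Hence $\rho(G-S)\le(1+o(1))\tau$ when $(D+R)R=o(\tau^2)$, and $\rho(G-S)\le\tau+O(R)$ when $D=O(\tau)$. The benchmark is exactly the \minsr{} optimum if $D\ge\min\{\Delta(G),\tau^2\}$ (Corollary~\ref{cor:sr}). Privacy does not rely on any degree bound.

\medskip\noindent
\textbf{3. Lower bounds.}
For small $\epsilon$ and $\delta$ and large $n$, every node-JDP algorithm with a constant approximation ratio has degree error $\Omega(1/\epsilon^2)$ (Theorem~\ref{thm:lbdeg}). So $R$ is optimal up to logarithmic factors. For $\delta\le1/n$ and a polynomial range of the other parameters, such an algorithm must also allow $\rho^2\ge\tau^2+\Omega(D\log n/\epsilon)$ (Theorem~\ref{thm:lbsr}). Finally, a ratio below $2$ in polynomial time would give a ratio below $2$ for Vertex Cover (Lemma~\ref{lem:vc}).

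\medskip
The algorithm rounds the minimizer of a convex potential plus an entropy term. We construct a potential in which the marginal value of vaccinating a node reacts only weakly to the other nodes. We then erase a person by continuously increasing the fraction to which that person is vaccinated, and show that the rest of the solution hardly moves. Complete proofs are in the appendix.

\section{Related Work}

Without privacy, Saha et al.~\cite{saha} reduce the spectral radius to within a factor $1+\eta$ of the target, with approximation ratios $O(\log^2n)$ and $O(\log n)$. Our use of closed walks comes from their work. Linear programs that charge an edge $1-z_v-z_w$ appear in~\cite{bbds,cck}; there, threshold rounding gives constant ratios with a multiplicative loss in the degree or density. Our degree constraint is a smoothed form of the knapsack-cover inequalities of~\cite{cflp}.

Private covering problems were introduced by Gupta et al.~\cite{glmrt}, on which~\cite{source} builds. Kamath, Kumar and Manurangsi~\cite{kkm} study implicit solutions further under edge DP. Joint DP is due to Kearns et al.~\cite{kpru}. The jointly private packing algorithms of~\cite{hhrw,hz} need slack polynomial in the number of constraints. Our problem has $n$ degree constraints, and each one is itself part of a person's private data.

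Node DP for graph statistics was developed in~\cite{bbds,knrs}. Closest to our privacy notion are the distributionally node-stable projections of Aden-Ali et al.~\cite{aden}. They delete edges, in nearly linear time, to reach maximum degree close to $D$. Their degree slack grows like $\sqrt D$, and their guarantee counts retained edges. Our map $G\mapsto G-S$ has the same kind of stability on a public node set. It is slower, but its slack is independent of $D$ and it deletes a nearly minimum number of nodes. We know of no earlier approximation guarantee for \maxdeg{} or \minsr{} with node-level privacy.

Stability through regularization is a standard idea~\cite{cms}, and entropy has been used to stabilize outlier removal~\cite{kmv}. A constant bound on how far the solution moves would be useless for us, since each coordinate has constant range. We need the other coordinates to move by much less. The proof of Theorem~\ref{thm:lbdeg} uses the fingerprinting method~\cite{tardos,buv}, in the style of lower bounds for private selection~\cite{su}.

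\section{Preliminaries}

Graphs are simple and have a public node set $V$ with $|V|=n\ge2$. We write $A$ for the adjacency matrix of $G$, $\rho(G)$ for its largest eigenvalue, and $w\sim v$ for adjacency. The norm $\|\cdot\|$ is the Euclidean or operator norm, $e_v$ is a standard basis vector, and $x_+=\max\{x,0\}$. We assume $0<\epsilon\le1$ and $0<\delta<1$. Write $X\approx_{\epsilon,\delta}X'$ if $\Pr[X\in\mathcal E]\le e^\epsilon\Pr[X'\in\mathcal E]+\delta$ for every event $\mathcal E$, and likewise with $X$ and $X'$ exchanged.

\begin{definition}
Two graphs are \emph{$u$-neighbors} if they differ only in edges incident to $u$. An algorithm with output $S(G)\subseteq V$ is \emph{$(\epsilon,\delta)$-node-JDP} if
\[
S(G)\setminus\{u\}\approx_{\epsilon,\delta}S(G')\setminus\{u\}
\]
for every $u$ and all $u$-neighbors $G,G'$. It is \emph{$(\epsilon,\delta)$-edge-DP} if $S(G)\approx_{\epsilon,\delta}S(G')$ whenever $G$ and $G'$ differ in one edge.
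\end{definition}

Suppose that the agency tells each person only their own decision. Node-JDP says that the decisions of all the others, taken together, disclose almost nothing about the contacts of $u$. If the whole list is published, the bit of $u$ becomes visible as well, and edge DP still protects each single contact.

\subsection{Problem Formulation}

\begin{definition}[\pvacc{} problem]
Given public targets $D,\tau\in[0,n]$, call $S\subseteq V$ \emph{feasible} if $\Delta(G-S)\le D$ and $\rho(G-S)\le\tau$. Let $\OPT=\OPT(G,D,\tau)$ be the smallest size of a feasible set. The goal is a node-JDP algorithm whose output is nearly feasible and has size close to $\OPT$.
\end{definition}

Every graph satisfies $\sqrt\Delta\le\rho\le\Delta$. Hence $\OPT$ is the optimum of \maxdeg{} when $\tau=D$, and the optimum of \minsr{} when $D\ge\min\{\Delta(G),\tau^2\}$.

\section{The \pvacc{} Problem}\label{sec:alg}

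Fix $\eta\in(0,1)$ and set
\[
\gamma=\frac{\eta}{100},\qquad c=\frac1{1-4\gamma},\qquad
L=\Big\lceil\frac{20\ln n}{\gamma}\Big\rceil,\qquad
T=\frac{C_0L^5\ln^2(2/\delta)}{\epsilon^2},
\]
where $C_0$ is sufficiently large in terms of $\eta$. Note that $e^{-\gamma L}\le n^{-20}$. If $T>n$, the empty set meets all our guarantees. We therefore assume $T\le n$ in the analysis; in particular, $n$ is large. In the lemmas of this section and in Appendices~\ref{ap:priv} and~\ref{ap:util}, the constants in $O(\cdot)$ depend on $\eta$ but not on $C_0$.

\subsection{The Potential}

A vector $z\in[0,\infty)^V$ represents a fractional vaccination. We smooth the function $(1-x)_+$ to
\[
k(x)=\frac1L\ln\big(1+e^{L(1-x)}\big),\qquad\text{and put}\qquad h(x)=-k'(x)=\frac1{1+e^{L(x-1)}}.
\]

\noindent\textbf{Maximum degree.}
For each node $v$, let $s_v=s_v(z)$ be the solution $s>0$ of
\begin{equation}\label{eq:s}
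\sum_{w\sim v}k(z_w/s)+T(s-1/s)=D+1 .
\end{equation}
The left side increases from $-\infty$ to $\infty$ with derivative at least $T$, so $s_v$ is well defined and smooth. Deleting each neighbor $w$ with probability $\min\{1,z_w/s_v\}$ leaves at most $D+1+T/s_v$ neighbors in expectation. Thus $s_v$ measures how well $v$ is covered by its neighbors, and we ask that $z_v+s_v$ be nearly $1$ or more. Define
\[
y_v=\exp\big(L(1-\gamma-z_v-s_v)\big),\qquad \Psi_1(z)=\frac1L\sum_vy_v .
\]

\noindent\textbf{Spectral radius.}
Let $\lambda=\sqrt{\tau^2+(D+T)T}$, $\mu=(D+T)/\lambda^2$ and $q=2\lceil L/(\mu T)\rceil$. Then
\begin{equation}\label{eq:par}
\lambda\ge T,\qquad \mu T\le1,\qquad 2L\le q\mu T\le4L,\qquad 4\le q\le n^4 .
\end{equation}
We count weighted closed walks of length $q$:
\[
W_{vw}=\frac{A_{vw}}{\lambda}\,k\big(c(z_v+z_w)\big),\qquad \Psi_2(z)=\frac1q\tr W^q .
\]

\subsection{Algorithm and Analysis}

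Let $\Psi=\Psi_1+\Psi_2$ and $\phi(x)=Lx+x\ln x-x$, with $\phi(0)=0$. The objective is
\[
F(z)=\Psi(z)+\sum_v\phi(z_v).
\]

\begin{algorithm}[h]
\caption{Private algorithm for \pvacc}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} graph $G$, targets $D,\tau$, parameters $\epsilon,\delta,\eta$
\STATE If $T>n$, output $\emptyset$ and stop
\STATE Compute the minimizer $\hat z$ of $F$ over $[0,\infty)^V$
\STATE Put each $v$ in $S_1$ independently with probability $\pi_v=\min\{2c(1+\gamma)\hat z_v,\ 1-\gamma^2\}$
\STATE Draw independent Gaussians $g_v$ with mean $0$ and variance $\gamma/L$
\STATE Set $\beta\gets(1-\gamma)/(2c)$ and $S_2\gets\{v:\hat z_v+g_v\ge\beta-\gamma\}$
\STATE \textbf{Output:} $S=S_1\cup S_2$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every fixed $\eta\in(0,1)$, Algorithm~\ref{alg:main} can be implemented in polynomial time, is $(\epsilon,\delta)$-node-JDP, and is $(\epsilon,\delta)$-edge-DP. On every graph, $\E|S|\le(2+\eta)\OPT+1/n$, and with probability at least $1-1/n$,
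\[
\Delta(G-S)\le D+R\qquad\text{and}\qquad\rho(G-S)^2\le\tau^2+(D+R)R,
\]
where $R=O_\eta\big(\log^5n\,\log^2(2/\delta)/\epsilon^2\big)$.
\end{theorem}

\noindent\textbf{Privacy analysis.}
The \emph{price} of a node is $p_v(z)=-\partial\Psi/\partial z_v\ge0$. Call $z\in(0,\infty)^V$ \emph{regular} if every price is at most $2L$. We show that minimizers are regular on every graph, which is why we need no assumption on the input. At a point $z$, write
\[
H=\nabla^2\Psi,\qquad M=\nabla^2F=H+\diag(1/z_v),\qquad \|\xi\|_M^2=\xi^\top M\xi .
\]
The price of a node can react sharply to its own coordinate. The key lemma says that it reacts weakly to all the other coordinates together.

\begin{lemma}[Weak influence]\label{lem:infl}
There is $\kappa=\Theta(L^4/T)$ such that, at every regular $z\in(0,36]^V$,
\[
|(H\xi)_u|\le\sqrt\kappa\,\|\xi\|_M\qquad\text{for all $u\in V$ and all $\xi\in\mathbb R^V$ with $\xi_u=0$.}
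\]
\end{lemma}

We compare a graph with the graph in which $u$ is isolated by raising $z_u$ to $36$, where the edges of $u$ no longer matter, while keeping the other coordinates optimal. Lemma~\ref{lem:infl} at $u$ bounds their total speed. The same lemma at another node $v$ bounds the relative speed of $z_v$. The second bound lets us round very small coordinates privately.

\begin{lemma}[Stability]\label{lem:stab}
If $\hat z,\hat z'$ are the minimizers for two $u$-neighbors, then
\[
\sum_{v\ne u}\Big(\sqrt{\hat z_v}-\sqrt{\hat z'_v}\Big)^2=O(\kappa),\qquad
\max_{v\ne u}\big|\ln(\hat z_v/\hat z'_v)\big|=O(\sqrt{\kappa L}).
\]
\end{lemma}

\noindent\textbf{Utility analysis.}
The vector $\hat z$ has total mass at most about $\OPT$, and the algorithm deletes $v$ with probability about $2\hat z_v$. A slight oversampling absorbs the fluctuations of the rounding. For degrees this is a Chernoff bound. For the spectral radius we prove the following lemma.

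\begin{lemma}[Spectral rounding]\label{lem:round}
Consider a graph on a set $U$ of at most $n$ nodes, with adjacency matrix $A$ and maximum degree at most $d$, where $d\ge1$. Let $x\in[\gamma,1]^U$, and suppose that the matrix $\tilde A_{vw}=A_{vw}\sqrt{x_vx_w}$ has norm at most $\tau_0$. Delete each $v$ independently with probability $(1+\gamma)(1-x_v)$. With probability at least $1-n^{-9}$, the remaining graph satisfies $\rho^2\le\tau_0^2+O(d\log n)$.
\end{lemma}

\section{The Private \maxdeg{} and \minsr{} Problems}

Theorem~\ref{thm:main} specializes as follows. Here $\eta\in(0,1)$ is fixed and $R$ is as in that theorem.

\begin{corollary}\label{cor:deg}
With $\tau=D$, Algorithm~\ref{alg:main} has $\E|S|\le(2+\eta)\OPT_{\maxdeg}+1/n$, and $\Delta(G-S)\le D+R$ with probability at least $1-1/n$.
\end{corollary}

\begin{corollary}\label{cor:sr}
Let $\tau>0$ and suppose that the public parameter $D$ is at least $\min\{\Delta(G),\tau^2\}$. Then Algorithm~\ref{alg:main} has $\E|S|\le(2+\eta)\OPT_{\minsr}+1/n$, and with probability at least $1-1/n$,
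\[
\rho(G-S)\le\tau+R+\min\Big\{\frac{DR}{2\tau},\sqrt{DR}\Big\}.
\]
In particular, $D=\min\{\tau^2,n\}$ gives $\rho(G-S)\le(1+\sqrt R)\tau+R$ on every graph.
\end{corollary}

\noindent\textbf{Lower bounds.}
For a positive integer $\alpha$, call an algorithm \emph{$\alpha$-approximate} if $\E|S|\le\alpha(\OPT+1)$ on every $n$-node graph. The next two theorems hold regardless of running time.

\begin{theorem}\label{thm:lbdeg}
Let $\tau=D\ge0$ be an integer, $\alpha\epsilon\le10^{-3}$, $\delta\le\epsilon^2$ and $n\ge(D+2)/\epsilon^2$. Suppose that an $\alpha$-approximate $(\epsilon,\delta)$-node-JDP algorithm achieves $\Delta(G-S)\le D+R$ with probability at least $9/10$ on every $n$-node graph. Then $R\ge10^{-5}/(\alpha\epsilon^2)$.
\end{theorem}

\begin{theorem}\label{thm:lbsr}
Let $n$ be sufficiently large, let $1\le j\le D$ be integers, and let $\tau^2=jD$. Suppose that $D,\alpha,1/\epsilon\le n^{1/10}$ and $\delta\le1/n$. For every $\alpha$-approximate $(\epsilon,\delta)$-node-JDP algorithm there is a graph on which, with probability at least $1/2$,
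\[
\rho(G-S)^2\ge\tau^2+D\Big\lfloor\frac{\ln n}{10\epsilon}\Big\rfloor .
\]
\end{theorem}

The case $j=1$ is the unrestricted \minsr{} problem. There a factor $\Omega(\sqrt{\log n/\epsilon})$ in the spectral radius is unavoidable, so the last bound of Corollary~\ref{cor:sr} cannot be replaced by $\tau$ plus a polylogarithmic term.

\begin{lemma}\label{lem:vc}
Fix $\eta,a\in(0,1)$ and let $D=\tau=0$. Suppose that a polynomial-time algorithm, private or not, always has $\E|S|\le(2-\eta)\OPT+1$ and achieves $\Delta(G-S)\le n^{1-a}$ with probability at least $1-1/n$. Then Vertex Cover has a randomized polynomial-time $(2-\eta/2)$-approximation.
\end{lemma}

Approximating Vertex Cover within a constant below $2$ is NP-hard under the Unique Games Conjecture~\cite{kr}, and a recent preprint~\cite{openai} announces this hardness without the conjecture.

\section{Conclusion}

A health agency can keep all of a person's contacts from noticeably affecting the decisions about anyone else, and still use only about twice the optimal number of vaccines. The cost is an additive $\mathrm{polylog}(n/\delta)/\epsilon^2$ in the maximum degree, and an error in the spectral radius that is of lower order when $(D+R)R=o(\tau^2)$. Our results are asymptotic, and we have not optimized the constants or run experiments. The right powers of $\log n$ and the right dependence on $\epsilon$ for the spectral radius remain open, as does removing the trusted curator.

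\appendix

\section{Background}

The function $k$ is convex and decreasing, and $0<h(x)\le\min\{1,e^{-L(x-1)}\}$. For $x\ge0$,
\begin{equation}\label{eq:k}
0\le k(x)-(1-x)_+\le\frac{e^{-L|1-x|}}L,\qquad k''(x)\le Lh(x),\qquad \frac{k(x)}3\le h(x)\le Lk(x).
\end{equation}
Indeed, $k(x)-(1-x)_+=\frac1L\ln(1+e^{-L|1-x|})$ and $k''=Lh(1-h)$. The bound $h\le Lk$ is $t/(1+t)\le\ln(1+t)$ with $t=e^{L(1-x)}$. For $k\le3h$, use $k\le3/2$ and $h\ge1/2$ when $x\le1$, and $k\le t/L$ and $h\ge t/2$ when $x>1$. We also have
\begin{equation}\label{eq:tail}
x^3h(x)\le8e^{-L}\le1/n\qquad\text{for }x\ge2 .
\end{equation}

Let $W$ be symmetric with eigenvalues $\theta_i$, and work in an orthonormal eigenbasis. By the product rule, the derivative of $W^r$ in a direction $Q$ has entries $Q_{ij}\sum_{l=0}^{r-1}\theta_i^l\theta_j^{r-1-l}$. This sum is the average of $rt^{r-1}$ over the interval between $\theta_i$ and $\theta_j$ (its value at $\theta_i$ if the two coincide).

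We use the following case of the matrix Laplace transform bound~\cite[Theorem~3.6]{tropp}.

\begin{lemma}\label{lem:tropp}
If $Z_1,Z_2,\dots$ are finitely many independent symmetric random matrices of order at most $n$ with $\E e^{Z_i}\preceq I$, then $\Pr[\lambda_{\max}(\sum_iZ_i)\ge t]\le ne^{-t}$.
\end{lemma}

\section{Privacy Analysis}\label{ap:priv}

\subsection{The potential and its minimizers}

\begin{lemma}\label{lem:basic}
The functions $\Psi_1,\Psi_2$ are nonnegative, smooth, convex and nonincreasing in each coordinate. They do not increase when edges are removed. If $S^*$ is feasible and $z\ge(1+\gamma)\one_{S^*}$, then $\Psi(z)\le n^{-18}$.
\end{lemma}

\begin{proof}
For $s>0$, the condition $s\le s_v(z)$ is equivalent to
\[
\sum_{w\sim v}s\,k(z_w/s)+T(s^2-1)-(D+1)s\le0 .
\]
The left side is jointly convex in $(z,s)$, because the perspective of a convex function is convex. Hence $s_v$ is concave and $\Psi_1$ is convex. Since $q$ is even, $\tr W^q$ is convex on symmetric matrices. It is nondecreasing in the entries of a nonnegative matrix, and the entries of $W$ are convex in $z$. Hence $\Psi_2$ is convex. Raising a coordinate or removing an edge can only raise each $s_v$ and lower each entry of $W$, which gives the monotonicity.

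Now let $z=(1+\gamma)\one_{S^*}$. For $v\notin S^*$, the left side of~\eqref{eq:s} at $s=1$ is at most $D+ne^{-\gamma L}$, so $s_v\ge1$. Thus $z_v+s_v\ge1$ and $y_v\le n^{-20}$ for all $v$. By~\eqref{eq:k}, $\lambda\|W\|\le\tau+n^{-19}$. So $\lambda^2\|W\|^2\le\tau^2+1\le\lambda^2(1-\mu T/2)$, and $\|W\|^q\le e^{-q\mu T/4}\le e^{-L/2}$. Therefore $\Psi(z)\le n^{-19}+ne^{-L/2}\le n^{-18}$.
\end{proof}

Differentiating~\eqref{eq:s} gives, for $w\sim v$,
\begin{equation}\label{eq:m}
\frac{\partial s_v}{\partial z_w}=\frac{h(z_w/s_v)}{m_v},\qquad\text{where}\quad
m_v=\sum_{w'\sim v}\frac{z_{w'}}{s_v}\,h\Big(\frac{z_{w'}}{s_v}\Big)+T\Big(s_v+\frac1{s_v}\Big)\ge2T .
\end{equation}
Put $X=W^{q-1}$ and $B_{vw}=cA_{vw}h(c(z_v+z_w))/\lambda$. By~\eqref{eq:k} and~\eqref{eq:par}, we have $W/3\le B\le2LW$ entrywise and $B_{vw}\le2/T$. The price of $u$ is
\begin{equation}\label{eq:price}
p_u=y_u+\sum_{v\sim u}\frac{y_v\,h(z_u/s_v)}{m_v}+2\sum_vB_{uv}X_{uv},
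\end{equation}
and every term is nonnegative.

\begin{lemma}\label{lem:reg}
At a regular point, the following hold for every node $v$.
\begin{enumerate}
\item[(a)] $y_v\le2L$, and $\sum_{w\sim v}(1-z_w/s)_+\le D+1+T/s$ whenever $0<s\le1-2\gamma-z_v$.
\item[(b)] $\|We_v\|^2=O(\mu)$.
\item[(c)] $(W^q)_{vv}\le3L$, and $X_{vw}\le4L$ for all $w$.
\item[(d)] If $z_v\ge2$, then $p_v<1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $y_v\le p_v\le2L\le e^{\gamma L}$, so $s_v\ge1-2\gamma-z_v\ge s$. Hence the left side of~\eqref{eq:s} at $s$ is at most $D+1$. Now use $k(x)\ge(1-x)_+$.

(b) Part (a) with $s=1-2\gamma-z_v$ gives $\sum_{w\sim v}(1-2\gamma-z_v-z_w)_+\le D+1+T$; this is trivial if $s\le0$. Since $k$ is convex and decreasing and $c(1-2\gamma)\ge1+2\gamma$, we have $k(cx)\le2(1-2\gamma-x)_++e^{-2\gamma L}$ for $x\ge0$. So row $v$ of $\lambda W$ has sum $O(D+T)$. Its entries are at most $2$.

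(c) We have $(W^q)_{vv}=\sum_wW_{vw}X_{vw}\le3\sum_wB_{vw}X_{vw}\le3L$. The spectral decomposition, the bound $|t|^{q-1}\le1+t^q$ and Cauchy--Schwarz give $X_{vw}^2\le(1+(W^q)_{vv})(1+(W^q)_{ww})$.

(d) Here $y_v\le e^{-L}$ and $B_{vw}\le e^{-L}$. For $w\sim v$, either $s_w\ge1$ and $y_w\le n^{-20}$, or $s_w<1$ and $h(z_v/s_w)\le e^{-L}$. Substitute these bounds, (a) and (c) into~\eqref{eq:price}.
\end{proof}

\begin{lemma}\label{lem:path}
The minimizer $\hat z$ is unique and regular, and lies in $[e^{-L},2)^V$. Fix $u$, and for $t\ge\hat z_u$ let $z(t)$ minimize $F$ subject to $z_u=t$. Then $z(t)$ is regular and is a smooth function of $t$. Its coordinates other than $u$ lie in $[e^{-L},2)$, and $p_u(z(t))$ is nonincreasing in $t$.
\end{lemma}

\begin{proof}
The function $F$ is strictly convex and coercive, and $\phi'(x)=L+\ln x$ tends to $-\infty$ at $0$. So each of these minimizers is unique and positive, and each of its free coordinates satisfies
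\begin{equation}\label{eq:foc}
p_v=L+\ln z_v .
\end{equation}
In particular $z_v\ge e^{-L}$. Smoothness follows from the implicit function theorem, as $M\succ0$.

Compare the minimizer with the point whose free coordinates all equal $2$. There $\Psi\le n^{-18}$ by Lemma~\ref{lem:basic}, because deleting all nodes but one is feasible. Since $\phi(2)\le2L$, $\phi\ge-e^{-L}$ and $\Psi\ge0$, each free coordinate has $\phi(z_v)\le2nL+1$. Hence $z_v\le4n$, and $p_v\le2L$ by~\eqref{eq:foc}. In particular $\hat z$ is regular.

The function $t\mapsto F(z(t))-\phi(t)$ is a partial minimum of a convex function, so it is convex. Its derivative is $-p_u(z(t))$. Thus $p_u(z(t))$ is nonincreasing and at most $p_u(\hat z)\le2L$, so $z(t)$ is regular. Finally, \eqref{eq:foc} and Lemma~\ref{lem:reg}(d) rule out a free coordinate $z_v\ge2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:infl}}

A dot denotes the derivative at $z$ in the direction $\xi$, so $(H\xi)_u=-\dot p_u$. Put
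\[
\|\xi\|_z^2=\sum_v\xi_v^2/z_v,\qquad N=\|\xi\|_z/\sqrt T .
\]
Then $\|\xi\|\le6\|\xi\|_z\le6\|\xi\|_M$. We differentiate the terms of~\eqref{eq:price}.

\medskip\noindent\textbf{The degree terms.}
Fix a node $v$, and write $s=s_v$, $m=m_v$ and $x_w=z_w/s$. Sums over $w$ range over the neighbors of $v$. Splitting at $x_w=2$ and using~\eqref{eq:tail} gives
\begin{equation}\label{eq:mom}
\sum_wx_w^{\,l}\,h(x_w)\le4m+1\le5m\qquad(l=1,2,3).
\end{equation}
By~\eqref{eq:m}, Cauchy--Schwarz and $m\ge T\max\{s,1/s\}$,
\begin{equation}\label{eq:sdot}
|\dot s|\le\frac1m\Big(\sum_wz_wh(x_w)^2\Big)^{1/2}\|\xi\|_z\le\sqrt{s/m}\,\|\xi\|_z\le\min\{1,s\}\,N .
\end{equation}
Let $\chi(x)=xh(x)$, so that $|\chi'(x)|\le(1+Lx)h(x)$. Then
\[
\dot m=\frac1s\sum_w\chi'(x_w)\xi_w-\frac{\dot s}s\Big[\sum_wx_w\chi'(x_w)-T\Big(s-\frac1s\Big)\Big].
\]
By Cauchy--Schwarz, \eqref{eq:mom} and $ms\ge T$, the first term has absolute value at most
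\[
\Big(\frac1s\sum_wx_w\chi'(x_w)^2\Big)^{1/2}\|\xi\|_z=O(L)\sqrt{m/s}\,\|\xi\|_z=O(LmN).
\]
The bracket is $O(Lm)$ in absolute value, by~\eqref{eq:mom}. Hence $|\dot m|/m=O(LN)$.

For $v\sim u$, let $r_v=y_vh(x)/m_v$, where $x=z_u/s_v$. Since $\xi_u=0$,
\[
\dot r_v=-Lr_v\xi_v-r_v\Big(L\dot s_v+\frac{\dot m_v}{m_v}\Big)+\frac{y_v}{m_v}\,xk''(x)\,\frac{\dot s_v}{s_v}.
\]
By~\eqref{eq:k} and~\eqref{eq:tail}, $xk''(x)\le L(2h(x)+1/n)$. Therefore
\[
|\dot r_v|\le Lr_v|\xi_v|+O(LN)\,(r_v+L/n).
\]
Regularity gives $\sum_{v\sim u}r_v\le2L$ and $r_v\le y_v/m_v\le L/T$. So $\sum_vr_v^2\le2L^2/T$, and $\sum_vr_v|\xi_v|=O(LN)$. Also $|\dot y_u|=Ly_u|\dot s_u|\le2L^2N$, by~\eqref{eq:sdot} and $\xi_u=0$. In total, the first two terms of~\eqref{eq:price} have derivative $O(L^2N)$ in absolute value.

\medskip\noindent\textbf{The spectral term.}
Let $a=We_u$, $b=Be_u$, $Y=W^{q-2}$ and $Q=\dot W$. Then $0\le b\le2La$ and $Y\ge0$ entrywise, and $Q_{vw}=-B_{vw}(\xi_v+\xi_w)$. Half of the last term of~\eqref{eq:price} is $b^\top Ya$, whose derivative is
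\[
\dot b^\top Ya+b^\top Y\dot a+b^\top\dot Ya .
\]
Since $\xi_u=0$, we have $|\dot b_v|\le2Lb_v|\xi_v|$ and $\dot a_v=-b_v\xi_v$. Moreover $(Ya)_v=X_{uv}$ and $(Yb)_v\le2LX_{uv}$. So the first two summands total at most $4L\sum_vb_vX_{uv}|\xi_v|$ in absolute value. The numbers $b_vX_{uv}$ have sum at most $L$, and each is at most $8L/T$ by Lemma~\ref{lem:reg}(c). By Cauchy--Schwarz, these two summands are $O(L^2N)$.

For the third summand, let the indices $i,j$ refer to an orthonormal eigenbasis of $W$, with eigenvalues $\theta_i$. Let $f_{ij}$ and $g_{ij}$ be the averages of $(q-2)t^{q-3}$ and $(q-1)t^{q-2}$ between $\theta_i$ and $\theta_j$. Then $\dot Y_{ij}=f_{ij}Q_{ij}$ and $\dot X_{ij}=g_{ij}Q_{ij}$. As $q$ is even, the AM--GM inequality gives $(q-2)|t|^{q-3}\le(q-3)t^{q-2}+1$. Hence
\[
|f_{ij}|\le g_{ij}+1,\qquad 0\le g_{ij}\le q\big(\theta_i^{q-2}+\theta_j^{q-2}\big).
\]
By Cauchy--Schwarz,
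\[
|b^\top\dot Ya|^2\le\Big(\sum_{i,j}(g_{ij}+1)b_i^2a_j^2\Big)\Big(\sum_{i,j}(g_{ij}+1)Q_{ij}^2\Big).
\]
The first factor is at most
\[
q\big(\|a\|^2\,b^\top Yb+\|b\|^2\,a^\top Ya\big)+\|a\|^2\|b\|^2=O(L^2)\,(q\mu L+\mu^2)=O(L^4/T).
\]
Here we used $b\le2La$ and $Y\ge0$ in the standard basis, $\|a\|^2=O(\mu)$, $a^\top Ya=(W^q)_{uu}\le3L$, and~\eqref{eq:par}.

For the second factor, note that $\xi^\top\nabla^2\Psi_2\,\xi=\tr(\dot XQ)+\tr(X\ddot W)$. Both $X$ and $\ddot W$ are entrywise nonnegative in the standard basis, and $\Psi_1$ is convex. So $\sum_{i,j}g_{ij}Q_{ij}^2=\tr(\dot XQ)\le\xi^\top H\xi$. Also, by Lemma~\ref{lem:reg}(b),
\[
\sum_{i,j}Q_{ij}^2\le4\sum_v\xi_v^2\|Be_v\|^2=O(L^2\mu)\|\xi\|^2=O(\|\xi\|_z^2).
\]
Thus the second factor is $O(\|\xi\|_M^2)$. Altogether, $|\dot p_u|=O(L^2/\sqrt T)\,\|\xi\|_M$. \qed

\subsection{Proof of Lemma~\ref{lem:stab}}

Two $u$-neighbors become the same graph $G^0$ when all edges at $u$ are removed. By the triangle inequality, it suffices to compare $G$ with $G^0$. We take $C_0$ large enough that $\kappa\le1/8$.

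\medskip\noindent\textbf{Raising $z_u$.}
Follow the path $z(t)$ of Lemma~\ref{lem:path} for $G$, from $t=\hat z_u$ to $t=36$. Lemma~\ref{lem:infl} applies at each of its points. Write its velocity as $\dot z=e_u+\xi$ with $\xi_u=0$. Differentiating~\eqref{eq:foc} gives
\begin{equation}\label{eq:vel}
(M\dot z)_v=0\qquad\text{for all }v\ne u .
\end{equation}
Hence $\|\xi\|_M^2=-\xi^\top Me_u=-(H\xi)_u\le\sqrt\kappa\,\|\xi\|_M$, and so $\sum_v\xi_v^2/z_v\le\|\xi\|_M^2\le\kappa$. The vector $(\sqrt{z_v})_{v\ne u}$ therefore has speed at most $\sqrt\kappa/2$. It moves by at most $18\sqrt\kappa$ in total.

Now fix $v\ne u$ and let $\zeta=\dot z-\xi_ve_v$, so that $\zeta_v=0$. By~\eqref{eq:vel}, $M_{vv}\xi_v=-(H\zeta)_v$. Lemma~\ref{lem:infl} at the node $v$ gives
\[
M_{vv}|\xi_v|\le\sqrt\kappa\,\|\zeta\|_M\le\sqrt\kappa\,\|\dot z\|_M+\sqrt{\kappa M_{vv}}\,|\xi_v| .
\]
Since $M_{vv}\ge1/z_v\ge1/2\ge4\kappa$, the last term is at most $M_{vv}|\xi_v|/2$. Thus
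\[
\Big|\frac{d}{dt}\ln z_v\Big|=\frac{|\xi_v|}{z_v}\le M_{vv}|\xi_v|\le2\sqrt\kappa\,\|\dot z\|_M .
\]
By~\eqref{eq:vel}, $\|\dot z\|_M^2=(M\dot z)_u=-\frac{d}{dt}p_u(z(t))+1/t$. The price $p_u$ is nonincreasing along the path and stays in $[0,2L]$. Cauchy--Schwarz now gives
\[
\int\|\dot z\|_M\,dt\le\int\Big(-\frac{dp_u}{dt}\Big)^{1/2}dt+\int_0^{36}t^{-1/2}\,dt\le\sqrt{72L}+12 .
\]
So $\ln z_v$ moves by $O(\sqrt{\kappa L})$ in total.

\medskip\noindent\textbf{Removing the edges of $u$.}
A superscript $0$ refers to $G^0$. As $u$ is isolated in $G^0$, the objective $F^0$ is a function of $z_u$ plus a function of the other coordinates. Let $z^0$ minimize $F^0$ subject to $z_u=36$. This point agrees with the global minimizer of $F^0$ outside $u$, and it is regular for $G^0$ by Lemma~\ref{lem:path}. We claim that
\begin{equation}\label{eq:erase}
\Psi(z^0)\le\Psi^0(z^0)+e^{-4L}.
\end{equation}
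Evaluate everything at $z^0$. First, $y_u\le e^{-35L}$. Let $v\ne u$. If $s_v\ge6$, then $y_v\le e^{-5L}$. Otherwise $u$ contributes at most $k(6)\le e^{-5L}$ to~\eqref{eq:s}. The left side of~\eqref{eq:s} has slope at least $1$ in $s$, so $s_v^0-s_v\le e^{-5L}$. As $y_v^0\le2L$, this gives $y_v\le y_v^0+4L^2e^{-5L}$.

Next, $\|W-W^0\|\le ne^{-35L}\le1/q$, and $\|W^0\|^q\le3nL$ by Lemma~\ref{lem:reg}(c). So every matrix $W'$ on the segment from $W^0$ to $W$ has $\|W'\|^{q-1}\le9nL$. It follows that $\Psi_2-\Psi_2^0\le9n^3Le^{-35L}$. Adding these bounds and using $e^L\ge n^{2000}$ proves~\eqref{eq:erase}.

By Lemma~\ref{lem:basic}, the optimality of $z(36)$, and~\eqref{eq:erase},
\[
F^0(z(36))\le F(z(36))\le F(z^0)\le F^0(z^0)+e^{-4L}.
\]
The free coordinates of $z(36)$ and $z^0$ lie in $[e^{-L},2]$, where $F^0$ is $\frac12$-strongly convex in them. Hence $\|z(36)-z^0\|\le2e^{-2L}$. Their vectors of square roots, and their vectors of logarithms, are therefore within distance $2e^{-L}$. This is $O(\sqrt\kappa)$, because $T\le n$. \qed

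\subsection{Privacy of Algorithm~\ref{alg:main}}

Let $\hat z,\hat z'$ be the minimizers for $u$-neighbors $G,G'$. The set $S\setminus\{u\}$ is determined by the independent variables $\one[v\in S_1]$ and $\hat z_v+g_v$ for $v\ne u$. Let $Z$ be the logarithm of the ratio of their joint densities under $G$ and $G'$, at a sample drawn under $G$. Put $\omega=2\ln(2/\delta)/\epsilon\ge1$, so that $\omega^2\kappa L=O(1/C_0)$.

Let $\ell_v=|\ln(\hat z_v/\hat z'_v)|$. By Lemma~\ref{lem:stab}, $\omega\ell_v=O(C_0^{-1/2})$. The definition of $\pi_v$ gives
\[
\Big|\ln\frac{\pi_v}{\pi'_v}\Big|\le\ell_v,\qquad
\Big|\ln\frac{1-\pi_v}{1-\pi'_v}\Big|\le\frac{|\pi_v-\pi'_v|}{\gamma^2}=O(\pi_v\ell_v).
\]
For large $C_0$, the contribution $Z_v$ of $\one[v\in S_1]$ to $Z$ thus satisfies $\omega|Z_v|\le1$ and
\[
\E Z_v^2=O(\hat z_v\ell_v^2)=O\Big(\big(\sqrt{\hat z_v}-\sqrt{\hat z'_v}\big)^2\Big).
\]
We use $e^x\le1+x+x^2$ for $|x|\le1$. The identity $\E e^{-Z_v}=1$ gives $\E Z_v\le\E Z_v^2$, and then $\ln\E e^{\omega Z_v}\le2\omega^2\E Z_v^2$. By Lemma~\ref{lem:stab}, these terms add up to $O(\omega^2\kappa)$.

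The Gaussian variables contribute
\[
\frac{\omega(\omega+1)L}{2\gamma}\sum_{v\ne u}(\hat z_v-\hat z'_v)^2=O(\omega^2\kappa L)
\]
to $\ln\E e^{\omega Z}$, by Lemma~\ref{lem:stab} and $\hat z_v,\hat z'_v\le2$. For large $C_0$ we get $\E e^{\omega Z}\le2$, and so $\Pr[Z>\epsilon]\le2e^{-\omega\epsilon}\le\delta/2$. This proves $(\epsilon,\delta/2)$-node-JDP.

Graphs that differ in one edge $uw$ are both $u$-neighbors and $w$-neighbors. The bounds of Lemma~\ref{lem:stab} then hold with no coordinate excluded, and the same calculation gives $(\epsilon,\delta/2)$-edge-DP. \qed

\section{Utility and Runtime Analysis}\label{ap:util}

\subsection{Proof of Lemma~\ref{lem:round}}

Put $\theta=\gamma^2/4$ and $\tau_1=\big(\tau_0^2+240\,d\ln n/(\gamma\theta)^2\big)^{1/2}$. Let $\Pi$ project onto the eigenvectors of $\tilde A$ with eigenvalue at least $\theta\tau_1$, and let $w_v=\Pi e_v$. Then
\[
\|w_v\|^2\le\frac{\|\tilde Ae_v\|^2}{(\theta\tau_1)^2}\le\nu:=\frac d{(\theta\tau_1)^2}.
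\]
Let $Y_v=-1$ if $v$ is deleted, and $Y_v=(1-x_v)/(x_v-\theta)$ otherwise. The node $v$ survives with probability at most $x_v$, and $x_v/(x_v-\theta)\le1+\gamma/2$. Hence
\[
\E Y_v\le-\frac\gamma2(1-x_v),\qquad |Y_v|\le\frac2\gamma,\qquad \E Y_v^2\le\frac2\gamma\,\E|Y_v|\le\frac6\gamma(1-x_v).
\]
For $0\le t\le\gamma^2/12$, this gives $\E e^{tY_v}\le1+t\E Y_v+t^2\E Y_v^2\le1$. So Lemma~\ref{lem:tropp} applies to the matrices $\frac{\gamma^2}{12\nu}Y_vw_vw_v^\top$. With probability at least $1-n^{-9}$,
\begin{equation}\label{eq:good}
\lambda_{\max}\Big(\sum_vY_vw_vw_v^\top\Big)\le\frac{120\,\nu\ln n}{\gamma^2}=\frac{\tau_1^2-\tau_0^2}{2\tau_1^2}\le\sigma:=1-\frac{\tau_0}{\tau_1}.
\end{equation}

Assume~\eqref{eq:good}, and let $f$ be supported on the set $K$ of survivors. Put $g_v=f_v/\sqrt{x_v}$, $a=\Pi g$ and $r=g-a$. Then
\begin{align*}
\|f\|^2-\frac{f^\top Af}{\tau_1}
&=\|g\|^2-\frac{g^\top\tilde Ag}{\tau_1}-\sum_{v\in K}(1-x_v)g_v^2\\
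&\ge\sigma\|a\|^2+\sum_{v\in U}\Big((1-\theta)r_v^2-\one[v\in K](1-x_v)(a_v+r_v)^2\Big).
\end{align*}
For $v\notin K$ we have $r_v=-a_v$, so the summand equals $-(1-\theta)Y_va_v^2$. For $v\in K$, the summand is a convex quadratic in $r_v$ whose minimum is again $-(1-\theta)Y_va_v^2$. Since $a_v=w_v^\top a$, inequality~\eqref{eq:good} gives $\sum_vY_va_v^2\le\sigma\|a\|^2$. The right side above is therefore nonnegative, and the remaining graph has $\rho\le\tau_1$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We first analyze the algorithm with exact arithmetic. Its privacy was proved in Appendix~\ref{ap:priv}.

\medskip\noindent\textbf{Cost.}
For all $x\ge0$ we have $\phi(x)\ge(1-\gamma)Lx-e^{-\gamma L}$. Also $\phi(1+\gamma)\le(1+\gamma)L$. Comparing $\hat z$ with $(1+\gamma)\one_{S^*}$ for an optimal set $S^*$, Lemma~\ref{lem:basic} gives
\[
\sum_v\hat z_v\le\frac{1+\gamma}{1-\gamma}\OPT+n^{-17}.
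\]
Each of the events $g_v\ge\gamma$ and $g_v\le-\gamma$ has probability at most $e^{-\gamma L/2}\le n^{-10}$. We claim that $\Pr[v\in S]\le\hat z_v/(\beta-2\gamma)+n^{-10}$. This is trivial if $\hat z_v\ge\beta-2\gamma$. Otherwise $\pi_v\le\hat z_v/\beta$, and $v\in S_2$ requires $g_v\ge\gamma$. Since $\beta-2\gamma\ge(1-9\gamma)/2$,
\[
\E|S|\le\frac{2(1+\gamma)}{(1-\gamma)(1-9\gamma)}\OPT+n^{-8}\le(2+\eta)\OPT+n^{-8}.
\]

\noindent\textbf{Maximum degree.}
Let $U=\{v:\hat z_v\le\beta\}$. With probability at least $1-n^{-9}$, every node outside $U$ is in $S_2$. It then suffices to bound the degree and spectral radius of $G[U\setminus S_1]$. For $v\in U$, put $x_v=1-2c\hat z_v\in[\gamma,1]$, and note that $\pi_v=(1+\gamma)(1-x_v)$.

Let $v\in U$. Since $\hat z_v\le1/2$, Lemma~\ref{lem:reg}(a) applies with $s=1/(2c)=1/2-2\gamma$ and gives
\begin{equation}\label{eq:deg}
\sum_{w\in U,\,w\sim v}x_w\le D+4T .
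\end{equation}
Let $r=\sum_{w\in U,\,w\sim v}(1-x_w)$. The number of neighbors of $v$ in $U\cap S_1$ has mean $(1+\gamma)r$. By the Chernoff bound, with probability at least $1-n^{-10}$ this number is at least
\[
(1+\gamma)r-\sqrt{20(1+\gamma)r\ln n}\ge r-O(\log n).
\]
By~\eqref{eq:deg}, $v$ has at most $D+4T+r$ neighbors in $U$. So at most $D+O(T)$ of them survive. Take a union bound over $v$.

\medskip\noindent\textbf{Spectral radius.}
At $\hat z$, Lemma~\ref{lem:reg}(c) gives $\|W\|^q\le3nL\le e^L$. By~\eqref{eq:par}, $\|W\|^2\le e^{\mu T}\le1+2\mu T$, and so
\[
\lambda^2\|W\|^2\le\tau_0^2:=\tau^2+3(D+T)T .
\]
For $v,w\in U$ we have $\sqrt{x_vx_w}\le1-c(\hat z_v+\hat z_w)\le k(c(\hat z_v+\hat z_w))$. Thus the matrix $\tilde A$ of $G[U]$ has norm at most $\tau_0$. By~\eqref{eq:deg}, $G[U]$ has maximum degree at most $(D+4T)/\gamma$. Lemma~\ref{lem:round} now gives $\rho(G[U\setminus S_1])^2\le\tau^2+O((D+T)T)$. Both bounds of the theorem hold with $R=O(T)$, except with probability $3n^{-9}$.

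\medskip\noindent\textbf{Runtime.}
On the box $[e^{-L},2]^V$, which contains $\hat z$, the function $F$ is $\frac12$-strongly convex and has Lipschitz constant $2^{\mathrm{poly}(n)}$. It can be evaluated to $b$ bits in time $\mathrm{poly}(n,b)$, since each $s_v$ can be found by bisection and $q\le n^4$. The ellipsoid method~\cite{gls} therefore computes $\hat z$ to $b$ bits in time $\mathrm{poly}(n,b)$.

Nodes enter $S$ independently, with probabilities that are $\mathrm{poly}(n)$-Lipschitz functions of $\hat z$. As $\ln(2/\delta)\le T\le n$, we can sample in polynomial time from a distribution within total variation distance $\delta n^{-10}$ of the exact one. This raises the privacy parameter $\delta/2$ to at most $\delta$. It keeps both the failure probability and the additive term in $\E|S|$ below $1/n$. \qed

\section{Lower Bounds}

\subsection{Proof of Theorem~\ref{thm:lbdeg}}

Let $m=\lfloor(1000\alpha\epsilon)^{-2}\rfloor\ge1$ and $N=40\alpha m\le1/\epsilon^2$. Since $N/2\ge10^{-5}/(\alpha\epsilon^2)$, it suffices to rule out $R\le N/2$. Assume this bound.

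Take $N$ disjoint stars with $D$ leaves each, and $N$ further nodes called visitors. Any remaining nodes are isolated. Choose a uniformly random sequence $v_1,\dots,v_m$ of distinct star centers. For each $i$, draw $\omega_i$ independently and uniformly from $[0,\pi/2]$, and join $v_i$ to each visitor independently with probability $\theta_i=\sin^2\omega_i$. Deleting $v_1,\dots,v_m$ is feasible. So $\E|S|\le2\alpha m=N/20$ on every such graph.

Let $f_i(\omega)=\Pr[v_i\in S\mid\omega_i=\omega]$. When $\omega_i=0$, the node $v_i$ is uniform among $N-m+1\ge N/2$ centers, given the graph and the other chosen centers. Hence $f_i(0)\le1/10$. When $\omega_i=\pi/2$, the node $v_i$ has degree $D+N$. If it is not in $S$, then either the degree guarantee fails or $|S|\ge N/2$. Each has probability at most $1/10$, so $f_i(\pi/2)\ge8/10$.

For a visitor $u$, put $Z_{ui}=(A_{uv_i}-\theta_i)/\sqrt{\theta_i(1-\theta_i)}$. Differentiating the product distribution, and using $d\theta_i/d\omega_i=2\sqrt{\theta_i(1-\theta_i)}$, gives
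\[
f_i'(\omega)=2\sum_u\E\big[\one[v_i\in S]\,Z_{ui}\mid\omega_i=\omega\big].
\]
Let $\Gamma_u=\sum_i\one[v_i\in S]Z_{ui}$. Averaging over $\omega$ and summing over $i$,
\begin{equation}\label{eq:fp}
\sum_u\E\Gamma_u=\frac1\pi\sum_i\big(f_i(\pi/2)-f_i(0)\big)\ge\frac m5 .
\end{equation}

Define $\Gamma'_u$ with the same variables $Z_{ui}$, but with the output on the graph in which $u$ is isolated. Given the chosen centers and all $\omega_i$, the variables $Z_{u1},\dots,Z_{um}$ have mean $0$ and variance $1$, and are independent of each other and of that output. Hence $\E\Gamma'_u=0$ and $\E|\Gamma'_u|\le\sqrt m$.

Now condition on everything except the coins of the algorithm. Then $\Gamma_u$ is a function of $S\setminus\{u\}$, bounded in absolute value by $\sum_i|Z_{ui}|$. Apply node-JDP to the tail probabilities of its positive and negative parts, integrate, and remove the conditioning. This gives
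\[
\E\Gamma_u\le\E\Gamma'_u+(e^\epsilon-1)\E|\Gamma'_u|+2\delta\sum_i\E|Z_{ui}|\le2\epsilon\sqrt m+2\delta m .
\]
Together with~\eqref{eq:fp}, we obtain $1/400\le\alpha(\epsilon\sqrt m+\delta m)\le10^{-3}+10^{-6}$, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:lbsr}}

Let $r=\lfloor\ln n/(10\epsilon)\rfloor$. Form $m=\lceil n^{4/5}\rceil$ disjoint blocks, each with $j+r$ left nodes and $D$ right nodes. These fit for large $n$, and we leave all other nodes isolated. In each block, independently choose $j$ left nodes uniformly at random and join them to all the right nodes of the block. Call this random graph $G_0$. It has maximum degree $D$ and spectral radius $\sqrt{jD}=\tau$. So $\OPT=0$ and $\E|S(G_0)|\le\alpha$. Fix a block $Q$ with $\E|S(G_0)\cap Q|\le\alpha/m$, where the expectation includes the choice of $G_0$.

Let $G_1$ be $G_0$ with the block $Q$ completed to $K_{j+r,D}$. For $v\in Q$, let $\mathcal E_v$ be the event that $v$ is not one of the $r$ unchosen left nodes of $Q$. This event is independent of $G_1$ and has probability at least $1/(r+1)$. On $\mathcal E_v$, the graph $G_1$ arises from $G_0$ by rewiring $r$ nodes other than $v$. Applying node-JDP $r$ times gives
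\[
\Pr[v\in S(G_1)]\le e^{r\epsilon}\big(\Pr[v\in S(G_0)\mid\mathcal E_v]+r\delta\big)\le n^{1/10}\big((r+1)\Pr[v\in S(G_0)]+r\delta\big).
\]
Sum over $v\in Q$. Since $r$ and $|Q|$ are $O(n^{1/10}\log n)$,
\[
\E|S(G_1)\cap Q|\le n^{1/10}\big((r+1)\alpha/m+|Q|r\delta\big)=o(1).
\]
So for some realization of $G_1$, the whole block survives with probability at least $1/2$. In that case $\rho(G_1-S)^2\ge(j+r)D=\tau^2+rD$. \qed

\subsection{Proof of Lemma~\ref{lem:vc}}

Take a Vertex Cover instance with $m$ nodes and optimum $C\ge1$. We may assume that $m$ is large. Replace each node by a group of $N=m^{\lceil2/a\rceil}$ copies, and each edge by a complete bipartite graph. Then $n=mN$, $\OPT\le NC$ and $n^{1-a}\le N/m$.

If $\Delta(G-S)\le N/m$, then no two adjacent groups both have more than $N/m$ survivors. So the groups with at most $N/m$ survivors form a vertex cover, of size at most $|S|/(N-N/m)$. By Markov's inequality, with probability bounded below in terms of $\eta$, the degree guarantee holds and this cover has size at most $(2-\eta/2)C$. Repeat, and keep the smallest cover found. \qed

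\end{document}
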